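\documentclass[11pt]{article}

\usepackage[margin=1.0in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{palatino}
\usepackage[english]{babel}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\Prb}{\mathbb{P}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Hyp}{\operatorname{Hyp}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\veps}{\varepsilon}

\title{On the probability that a linear statistic of a random contingency table exceeds its mean}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Consider a random two-way contingency table with fixed margins, drawn from the Fisher--Yates distribution, and let $\lambda$ be its smallest expected cell count. Let $X$ be any non-constant linear combination of its entries. We show that $\Prb(X>\Exp(X))\ge\lambda/(1+8\lambda)$, which is asymptotically sharp as $\lambda\to0$, and that
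\[
\Prb\big(X>\Exp(X)\big)\,\ge\,\frac16\qquad\text{whenever }\,\lambda\ge1\,.
\]
We also prove the bound $1/6$ for the sum of $k$ draws without replacement from $n$ real numbers, not all equal, provided that $ik/n$ and $j(n-k)/n$ are at least $\log(4/3)$, where $i$ and $j$ are the multiplicities of the largest and the smallest number. This extends a recent bound of Ai, Karagiannis, Ku\v{z}elka and Pelekis from two-valued populations to general ones. In both results the constant $1/6$ is optimal, and we determine the cases of equality.
\end{abstract}

\section{Introduction}
\label{intro}

A hypergeometric random variable is an entry of a random $2\times2$ table with fixed margins. Ai, Karagiannis, Ku\v{z}elka and Pelekis~\cite{AKKP} recently showed that it exceeds its mean with probability at least $1/6$, under two hypotheses which say that the diagonal cells of this table have expected counts that are not too small. Read in this way, their theorem raises a question about larger tables. Does a lower bound on the expected counts force \emph{every} non-constant linear function of the table to exceed its mean with probability at least $1/6$, however many rows and columns there are?

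The proof in~\cite{AKKP} rests on the fact that the hypergeometric distribution has an increasing failure rate (IFR), and this property is lost in larger tables. For example, compare two shuffled copies of a deck of $n$ cards, having at least three suits, and count the positions in which the suits agree. The count can equal $n-3$, $n-2$ or $n$, but never $n-1$, so it is not IFR. With general real coefficients there need not even be an underlying lattice. Nevertheless, we show that the answer to the question is affirmative.

\subsection{Notation and definitions}

We write $[n]=\{1,\ldots,n\}$, $x_+=\max\{x,0\}$ and $x_-=\max\{-x,0\}$, and we denote the indicator of an event $\Omega$ by $\one_\Omega$. The law of $|A\cap[i]|$, where $A$ is a uniformly random $k$-subset of $[n]$, is the hypergeometric distribution $\Hyp(n,i,k)$. Its mean is $ik/n$ and its variance is $\frac{i(n-i)k(n-k)}{n^2(n-1)}$.

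Let $r,c\ge2$, and let $R_1,\ldots,R_r$ and $K_1,\ldots,K_c$ be positive integers with $\sum_sR_s=\sum_tK_t=n$. Partition $[n]$ into \emph{row blocks} $I_s$ of sizes $R_s$, and also into \emph{column blocks} $J_t$ of sizes $K_t$. For a uniformly random permutation $\pi$ of $[n]$, set
\[
N_{st}=\big|\{u\in I_s:\pi(u)\in J_t\}\big|\,.
\]
We call $(N_{st})$ the \emph{random contingency table} with the given margins. Its law, the Fisher--Yates distribution, is the null distribution in exact tests of independence. The \emph{expected counts} are the numbers $\Exp(N_{st})=R_sK_t/n$, and a \emph{linear statistic} of the table is a random variable $\sum_{s,t}a_{st}N_{st}$ with arbitrary real coefficients $a_{st}$.

\subsection{Related work and main results}

Greenberg and Mohri~\cite{GM} and Pinelis~\cite{Pinelis} obtained the sharp constant $1/4$ for the probability that a binomial random variable, whose mean is not too small, reaches or exceeds that mean. Following earlier work of Ai and Pelekis~\cite{AP}, the hypergeometric case was settled as follows.

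\begin{theorem}[Ai et al.~\cite{AKKP}]
\label{thm:AKKP}
Let $H\sim\Hyp(n,i,k)$, where $ik/n$ and $(n-i)(n-k)/n$ are at least $\log(4/3)$. Then $\Prb(H>\Exp(H))\ge1/6$. If $\Exp(H)$ is not an integer, the bound improves to $1/4$.
\end{theorem}

The model for a multivariate statement is Gr\"unbaum's inequality~\cite{Grunbaum}: in any dimension, each side of a hyperplane through the centroid of a convex body carries at least a fraction $1/e$ of the volume. For a table whose smallest expected count is $\lambda$, a bound of this kind follows from Bolthausen's estimate~\cite{Bolthausen} in the combinatorial central limit theorem. It gives $\Prb(X>\Exp(X))\ge\frac12-C/\sqrt\lambda$ for every non-constant linear statistic $X$, where $C$ is an absolute constant; for instance, one may take $C=451$ (see~\cite{ChenFang}). This is informative only when all expected counts are very large. Our main result covers the remaining range.

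\begin{theorem}
\label{thm:table}
Let $X$ be a non-constant linear statistic of a random contingency table, and let $\lambda=\min_{s,t}R_sK_t/n$.
\begin{enumerate}
\item For all margins, $\Prb\big(X>\Exp(X)\big)\ge\dfrac{\lambda}{1+8\lambda}$.
\item If $\lambda\ge1$, then $\Prb\big(X>\Exp(X)\big)\ge\dfrac16$, with equality if and only if the table is $2\times2$ and all four margins equal $2$.
\end{enumerate}
\end{theorem}

If $\lambda<1$, then an entry $N_{st}$ with expected count $\lambda$ exceeds its mean with probability $\Prb(N_{st}\ge1)\le\lambda$. So for each such choice of margins, the first assertion determines the minimum of $\Prb(X>\Exp(X))$ up to a factor $1+8\lambda$. The hypothesis $\lambda\ge1$ is familiar from Cochran's rule~\cite{Cochran} that no expected count should be below one.

\subsection{The multivariate hypergeometric distribution}

A linear statistic of a table with two columns is, up to an additive constant, the sum $X$ of $k$ draws without replacement from a population of $n$ real numbers. The Manickam--Mikl\'os--Singhi (MMS) conjecture, recently proved by Fan and Chen~\cite{FanChen} (see also~\cite{MMS1,MMS2,MMS3}), states that $\Prb(X\ge\Exp(X))\ge k/n$ when $n\ge4k$. A lower bound for the strict inequality appears in~\cite{AKP}, and Liu~\cite{Liu} has proved a sharp analogue for weighted Bernoulli sums. These results hold for all populations, or all positive weights, and so the bounds necessarily tend to zero with the sampling fraction.

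Our second result gives a bound that does not depend on the sampling fraction. Its hypotheses are those of Theorem~\ref{thm:AKKP}, imposed on the two extreme values only. Nothing is assumed about the values in between.

\begin{theorem}
\label{thm:urn}
Let $x_1,\ldots,x_n$ be real numbers, not all equal, whose maximum occurs $i$ times and whose minimum occurs $j$ times. Let $X=\sum_{u\in A}x_u$, where $A$ is a uniformly random $k$-subset of $[n]$, and suppose that
\begin{equation}\label{eq:hyp}
\frac{ik}{n}\,\ge\,\log(4/3)\qquad\text{and}\qquad\frac{j(n-k)}{n}\,\ge\,\log(4/3)\,.
\end{equation}
Then $\Prb\big(X>\Exp(X)\big)\ge\frac16$, with equality if and only if $n=4$ and $i=j=k=2$.
\end{theorem}

For a population of zeros and ones we have $j=n-i$, and we recover the bound $1/6$ of Theorem~\ref{thm:AKKP}. We do not claim that the thresholds $1$ and $\log(4/3)$ in Theorems~\ref{thm:table} and~\ref{thm:urn} are optimal; see Remark~\ref{rem:thresholds}.

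Both proofs compare the first two moments of $(X-\Exp(X))_+$ by means of the \emph{second} non-zero eigenvalue of a Laplacian. This idea goes back to the proof of the sharp Khinchin--Kahane inequality by Lata{\l}a and Oleszkiewicz~\cite{LO}. Spectral estimates and inequalities for positive parts also occur in the recent work on the MMS conjecture (see~\cite{FanChen,MMS2} and, in particular,~\cite[Section~3]{MMS1}), and the two-column case of Lemma~\ref{lem:spectral} below is in the same spirit. In~\cite{LO} the component in the first non-trivial eigenspace vanishes by symmetry. Here it does not, and our main task is to control it through the expected counts.

\subsection{Organization}

Section~\ref{sec:table} contains the spectral lemma and the proof of Theorem~\ref{thm:table}. Theorem~\ref{thm:urn} is proved in Section~\ref{sec:urn}. In Section~\ref{sec:applications} we draw consequences for exact tests, card matching, general populations and diagonal sums of matrices.

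\section{Proof of Theorem~\ref{thm:table}}
\label{sec:table}

For a real $n\times n$ matrix $Q$, write $X_Q=\sum_uQ_{u,\pi(u)}$. Let $V$ be the space of all such random variables that have mean zero. Adding a constant to a row or a column of $Q$ changes $X_Q$ by a constant. Hence every element of $V$ equals $X_Q$ for some \emph{centered} matrix $Q$, that is, one whose rows and columns sum to zero. For a centered matrix $Q$,
\begin{equation}\label{eq:cov}
\Exp\big(X_Q\one_{\{\pi(u)=v\}}\big)
=\frac1n\Big(Q_{uv}+\frac1{n-1}\sum_{w\ne u,\;v'\ne v}Q_{wv'}\Big)
=\frac{Q_{uv}}{n-1}\,.
\end{equation}

Define an operator on functions of $\pi$ by $(Lg)(\pi)=\sum_\tau\big(g(\pi)-g(\pi\tau)\big)$, where $\tau$ runs over all transpositions. It is self-adjoint, and
\begin{equation}\label{eq:dirichlet}
\Exp(g\cdot Lh)=\frac12\sum_\tau\Exp\Big(\big(g(\pi)-g(\pi\tau)\big)\big(h(\pi)-h(\pi\tau)\big)\Big)\,.
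\end{equation}
Its spectrum was found by Diaconis and Shahshahani~\cite{DS}. On the isotypic component indexed by a partition of $n$, it acts as multiplication by $\binom n2$ minus the sum of the contents of the partition, and this scalar is decreasing in the dominance order. The partitions $(n)$, $(n-1,1)$ and $(n-2,2)$ give $0$, $n$ and $2(n-1)$. We need only the following consequence: \emph{for $n\ge4$, the operator $L$ vanishes on constants, acts on $V$ as multiplication by $n$, and has all its eigenvalues at least $2(n-1)$ on the orthogonal complement of these two spaces.} Set
\[
\kappa_n=\frac{2(n-1)}{n-2}=2+\frac{2}{n-2}\,.
\]

\begin{lemma}\label{lem:spectral}
Let $n\ge4$, let $X=X_Q$ for a real matrix $Q$, and set $f=X_+$. Suppose that $\delta=-\Exp(X)\ge0$ and $D=\Exp(f)>0$. Suppose also that the orthogonal projection $f_1$ of $f$ onto $V$ satisfies
\begin{equation}\label{eq:level1}
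\Exp(f_1^2)\,\le\,\ell\cdot\Cov(f,X)
\end{equation}
for some $\ell\in[0,1]$. Then, with $\beta=(1-\ell)/\kappa_n$,
\begin{equation}\label{eq:shifted}
\Prb(X>0)\,\ge\,\frac{\beta D}{D+(1-\beta)\delta}\,.
\end{equation}
In particular, if $\Exp(X)=0$, then $\kappa_n\Prb(X>0)+\ell\ge1$.
\end{lemma}

\begin{proof}
For real $a,b$ we have $(a_+-b_+)^2\le(a_+-b_+)(a-b)$. Hence~\eqref{eq:dirichlet} gives
\[
\Exp(f\cdot Lf)\,\le\,\Exp(f\cdot LX)\,=\,n\Cov(f,X)\,.
\]
On the other hand, the description of the spectrum gives
\[
\Exp(f\cdot Lf)\,\ge\,n\,\Exp(f_1^2)+2(n-1)\big(\Var(f)-\Exp(f_1^2)\big)\,.
\]
Together with~\eqref{eq:level1}, these inequalities yield
\[
\Var(f)\,\le\,\frac{n+(n-2)\ell}{2(n-1)}\Cov(f,X)\,=\,(1-\beta)\Cov(f,X)\,.
\]
Since $\Cov(f,X)=\Exp(f^2)+\delta D$, this says that $\beta\,\Exp(f^2)\le D^2+(1-\beta)\delta D$. Now~\eqref{eq:shifted} follows from the Cauchy--Schwarz inequality $D^2\le\Prb(X>0)\,\Exp(f^2)$.
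\end{proof}

We turn to Theorem~\ref{thm:table}. Write $X=X_Q$, where $Q$ is constant on each set $I_s\times J_t$. Centering $Q$ preserves this property, so we may assume that $Q$ is centered and $\Exp(X)=0$. Set $\Omega=\{X>0\}$ and $p=\Prb(\Omega)$. As $X$ is non-constant, $p\ge1/n!$, which proves the first assertion for $n\le3$. Moreover $\lambda\le\lfloor n/2\rfloor^2/n$, so $\lambda\ge1$ is possible only if $n=4$ or $n\ge6$. From now on let $n\ge4$.

\medskip\noindent
\textbf{Step 1: the projection.}
Let $f=X_+$ and write $f_1=X_M$ with $M$ centered. Denote the columns of $Q$ and $M$ by $Q_v$ and $M_v$. Fix $v\ne v'$ and set $d=Q_v-Q_{v'}$. The vector $d$ lies in the space $\mathcal G\subset\mathbb R^n$ of vectors that have sum zero and are constant on each row block.

For $u\ne w$, let $E_{uw}=\{\pi(u)=v,\ \pi(w)=v'\}$. Exchanging the values $\pi(u)$ and $\pi(w)$ maps $E_{uw}$ bijectively onto $E_{wu}$ and subtracts $d_u-d_w$ from $X$. Therefore
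\[
\Exp(f\mid E_{uw})-\Exp(f\mid E_{wu})=\theta_{uw}\,(d_u-d_w)\,,
\]
where $\theta_{uw}=\theta_{wu}$, we take $\theta_{uw}=0$ if $d_u=d_w$, and
\begin{equation}\label{eq:theta}
0\,\le\,\theta_{uw}\,\le\,\Prb(\Omega\mid E_{uw})\qquad\text{whenever }d_u\ge d_w\,.
\end{equation}
The random variable $\xi=\one_{\{\pi(u)=v\}}-\one_{\{\pi(u)=v'\}}=\sum_{w\ne u}(\one_{E_{uw}}-\one_{E_{wu}})$ belongs to $V$, so $\Exp(f_1\xi)=\Exp(f\xi)$. By~\eqref{eq:cov} and $\Prb(E_{uw})=\frac1{n(n-1)}$, these identities, for $u\in[n]$, read
\[
M_v-M_{v'}=\Theta d\,,\qquad\text{where}\qquad(\Theta g)_u=\frac1n\sum_{w\ne u}\theta_{uw}(g_u-g_w)\,.
\]
The operator $\Theta=\Theta^{v,v'}$ is symmetric, and
\begin{equation}\label{eq:form}
\langle g,\Theta g\rangle=\frac1n\sum_{u<w}\theta_{uw}(g_u-g_w)^2\,,
\end{equation}
so its eigenvalues lie in $[0,1]$. It maps $\mathcal G$ into itself, because $\theta_{uw}$ depends only on the row blocks of $u$ and $w$. It vanishes if $v$ and $v'$ lie in the same column block.

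Let $\ell$ be the largest eigenvalue on $\mathcal G$ of any $\Theta^{v,v'}$ with $v,v'$ in different column blocks. Then $\|\Theta d\|^2\le\ell\langle\Theta d,d\rangle$ for every pair $v\ne v'$, that is,
\[
\|M_v-M_{v'}\|^2\,\le\,\ell\,\langle M_v-M_{v'},\,Q_v-Q_{v'}\rangle\,.
\]
Summing over all pairs and using $\sum_vM_v=0$, we get $\sum_v\|M_v\|^2\le\ell\sum_v\langle M_v,Q_v\rangle$. By~\eqref{eq:cov} this means that $\Exp(f_1^2)\le\ell\,\Exp(f_1X)=\ell\Cov(f,X)$. Lemma~\ref{lem:spectral} now gives $1\le\kappa_np+\ell$.

\medskip\noindent
\textbf{Step 2: bounding the eigenvalue by an expectation.}
Fix $v,v'$ in different column blocks for which $\ell$ is attained. Let $g\in\mathcal G$ be a corresponding eigenvector, normalized by $\sum_ug_u^2=n$, so that $\sum_{u<w}(g_u-g_w)^2=n^2$. Relabel the rows of $Q$ so that $d_1\ge\cdots\ge d_n$.

Let $K=\min_tK_t$, and choose $K$-element subsets $J$ and $J'$ of the column blocks of $v$ and $v'$, respectively. Define
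\[
F_{uw}=\{\pi(u)\in J,\ \pi(w)\in J'\}\qquad\text{and}\qquad
Y=\frac{n-1}{nK^2}\sum_{u<w}(g_u-g_w)^2\,\one_{F_{uw}}\,.
\]
Since $\Prb(F_{uw})=\frac{K^2}{n(n-1)}$, we have $\Exp(Y)=1$. Since $X$ is invariant under permutations within column blocks, we have $\Prb(\Omega\mid E_{uw})=\Prb(\Omega\mid F_{uw})$. Thus~\eqref{eq:theta} and~\eqref{eq:form} give $\ell=\frac1n\langle g,\Theta g\rangle\le\Exp(Y\one_\Omega)$, and so
\begin{equation}\label{eq:key}
1\,\le\,\kappa_n\,p+\Exp(Y\one_\Omega)\,.
\end{equation}

\medskip\noindent
\textbf{Step 3: the second moment of $Y$.}
Set $\gamma=3+\frac1n\sum_ug_u^4$. If $g$ takes the value $z$ on $I_s$, then its other coordinates add up to $-R_sz$, and hence $n\ge R_sz^2+R_s^2z^2/(n-R_s)$. This gives $z^2\le n/R_s-1\le K/\lambda-1$. In view of $\sum_ug_u^2=n$, we obtain
\begin{equation}\label{eq:gamma}
4\,\le\,\gamma\,\le\,2+\frac K\lambda\,.
\end{equation}
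For a two-element set $e=\{u,w\}$, put $h_e=(g_u-g_w)^2$. For $q\in\{2,3,4\}$, let $\Sigma_q$ be the sum of $h_eh_{e'}$ over the ordered pairs $(e,e')$ with $|e\cup e'|=q$. Using $\sum_ug_u=0$, we compute
\[
\Sigma_2=\sum_{u<w}(g_u-g_w)^4=n^2\gamma\,,\qquad
2\Sigma_2+\Sigma_3=\sum_u\Big(\sum_{e\ni u}h_e\Big)^2=\sum_un^2(1+g_u^2)^2=n^3\gamma\,,
\]
while $\Sigma_2+\Sigma_3+\Sigma_4=n^4$. Therefore
\[
\Sigma_3=n^2(n-2)\gamma\qquad\text{and}\qquad\Sigma_4=n^4-n^2(n-1)\gamma\,\le\,n^2(n-2)^2\,.
\]
If $|e\cup e'|=q$, then the two events $F_{uw}$ corresponding to $e$ and $e'$ are either disjoint or occur together with probability $\frac{K^2(K-1)^{q-2}}{n(n-1)\cdots(n-q+1)}$. Consequently,
\[
\Exp(Y^2)\,\le\,\frac{(n-1)^2}{n^2K^2}\left(\frac{n\gamma}{n-1}+\frac{(K-1)n\gamma}{n-1}+\frac{(K-1)^2n(n-2)}{(n-1)(n-3)}\right)
=\frac{n-1}{n}\left(\frac\gamma K+\Big(1-\frac1K\Big)^2\,\frac{n-2}{n-3}\right),
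\]
and~\eqref{eq:gamma} yields
\begin{equation}\label{eq:second}
\Exp(Y^2)\,\le\,\frac{n-1}{n}\left(1+\frac1\lambda+\frac1{K^2}+\frac{(1-1/K)^2}{n-3}\right).
\end{equation}

\medskip\noindent
\textbf{Step 4: conclusion.}
For the first assertion we may assume that $p<1/3$. We have $\kappa_n\le3$ and, by~\eqref{eq:second}, $\Exp(Y^2)\le2+1/\lambda$. Hence~\eqref{eq:key} and the Cauchy--Schwarz inequality give
\[
1-6p\,\le\,(1-3p)^2\,\le\,\big(\Exp(Y\one_\Omega)\big)^2\,\le\,p\Big(2+\frac1\lambda\Big)\,,
\]
so that $p\ge\lambda/(1+8\lambda)$.

For the second assertion, let $\lambda\ge1$. Some row sum and some column sum are at most $n/2$, so every margin is at least $2$. If $n=4$, then the table is $2\times2$ with all margins equal to $2$. In this case $X$ is a non-zero multiple of $N_{11}-1$, and $N_{11}$ takes the values $0,1,2$ with probabilities $\frac16,\frac46,\frac16$. Thus $p=1/6$.

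Otherwise $n\ge6$. Then $\kappa_n\le5/2$, and~\eqref{eq:second} gives $\Exp(Y^2)\le\frac{n-1}{n}\big(\frac94+\frac1{n-3}\big)<\frac94$, that is, $\Var(Y)<5/4$. Since $\Exp(Y)=1$,
\begin{equation}\label{eq:CS}
\Exp(Y\one_\Omega)\,=\,p+\Cov(Y,\one_\Omega)\,\le\,p+\sqrt{p(1-p)\Var(Y)}\,.
\end{equation}
If $p\le1/6$, the right-hand side of~\eqref{eq:key} is therefore strictly smaller than
\[
\frac52\cdot\frac16+\frac16+\sqrt{\frac5{36}\cdot\frac54}\,=\,1\,,
\]
a contradiction. Hence $p>1/6$, and Theorem~\ref{thm:table} is proved.

\section{Proof of Theorem~\ref{thm:urn}}
\label{sec:urn}

We realize the sample as $A=\{u:\pi(u)\le k\}$, so that $X$ has the form $X_Q$ and Lemma~\ref{lem:spectral} is available. With only two columns, the eigenvalue of the previous section can be replaced by a single conditional probability.

\begin{lemma}\label{lem:gap}
Let $n\ge4$ and $k\in[n-1]$, let $x_1\ge\cdots\ge x_n$ be not all equal, and let $X=\sum_{u\in A}x_u$. For $u<w$ set $\ell_{uw}=\Prb(X>0\mid u\in A,\ w\notin A)$.
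\begin{enumerate}
\item[(a)] There is an index $u$ with $x_u>x_{u+1}$ such that $f=X_+$ satisfies~\eqref{eq:level1} with $\ell=\ell_{u,u+1}$.
\item[(b)] If $u'\le u<w\le w'$, then $\ell_{uw}\le\ell_{u'w'}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Both $f$ and the space $V$ are invariant under the maps $\pi\mapsto\sigma\pi$, where $\sigma$ preserves $[k]$. Hence so is $f_1$, and averaging over these $\sigma$ shows that $f_1=\sum_{u\in A}\phi_u$ plus a constant, for some real numbers $\phi_u$. Since $f-f_1$ is orthogonal to $\one_{\{u\in A\}}-\one_{\{u+1\in A\}}$, we have
\[
\phi_u-\phi_{u+1}=\Exp\big(f(B\cup\{u\})-f(B\cup\{u+1\})\big)\,,
\]
where $f$ is regarded as a function of the sample and $B$ is a uniformly random $(k-1)$-subset of $[n]\setminus\{u,u+1\}$. The right-hand side lies between $0$ and $\ell_{u,u+1}(x_u-x_{u+1})$.

Let $\ell$ be the maximum of $\ell_{u,u+1}$ over the indices with $x_u>x_{u+1}$. By telescoping, $0\le\phi_u-\phi_w\le\ell(x_u-x_w)$ for all $u<w$. With $\rho=\frac{k(n-k)}{n^2(n-1)}$, the usual formula for the covariance of sample sums gives
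\[
\Exp(f_1^2)=\rho\sum_{u<w}(\phi_u-\phi_w)^2\le\ell\rho\sum_{u<w}(\phi_u-\phi_w)(x_u-x_w)=\ell\Cov(f_1,X)=\ell\Cov(f,X)\,.
\]

(b) Interchanging $u$ and $u'$ maps the samples that contain $u$ but not $w$ bijectively onto those that contain $u'$ but not $w$. Interchanging $w$ and $w'$ maps the latter bijectively onto those that contain $u'$ but not $w'$. Neither map decreases the sum.
\end{proof}

Now let the population be as in Theorem~\ref{thm:urn}, normalized so that $x_1\ge\cdots\ge x_n$ and $\sum_ux_u=0$. Set $\Omega=\{X>0\}$ and $p=\Prb(\Omega)$. If $n\le4$, then $p\ge1/\binom nk\ge1/6$, and equality requires $n=4$ and $k=2$. In that case complementary samples have opposite sums. So $p=1/6$ if and only if $x_1+x_3=x_1+x_4=0$, which is equivalent to $i=j=2$.

For the rest of the proof we assume that $n\ge5$ and $p\le1/6$, and we derive a contradiction. Let $u$ be the index given by Lemma~\ref{lem:gap}(a), and note that $i\le u\le n-j$. Put
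\[
H=|A\cap[u]|\,,\qquad H'=|\{u+1,\ldots,n\}\setminus A|=H+\Delta\,,\qquad\text{where }\Delta=n-u-k\,.
\]
The means $\mu=uk/n$ and $\mu'=(n-u)(n-k)/n$ of $H$ and $H'$ are at least $\log(4/3)$, by~\eqref{eq:hyp}. The product $HH'$ counts the pairs $(u',w')$ with $u'\le u<w'$, $u'\in A$ and $w'\notin A$. Its mean is
\[
\nu=\frac{u(n-u)k(n-k)}{n(n-1)}=\frac{n}{n-1}\,\mu\mu'=\mu\mu'+\Var(H)\,.
\]
Set $Y=HH'/\nu$. Then $\Exp(Y\one_\Omega)$ is the average of $\ell_{u'w'}$ over all $u'\le u<w'$, and by Lemma~\ref{lem:gap}(b) this average is at least $\ell_{u,u+1}$. Hence Lemma~\ref{lem:spectral} gives
\begin{equation}\label{eq:key2}
1\,\le\,\kappa_n\,p+\Exp(Y\one_\Omega)\,.
\end{equation}
Negating the population, reversing its order and replacing $A$ by its complement leaves $X$ and $Y$ unchanged, while it interchanges $(i,k,u,H)$ with $(j,n-k,n-u,H')$. We may therefore assume that $\mu\le\mu'$, that is, $\Delta\ge0$. There are three cases.

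\medskip\noindent
\textbf{Case 1: $\mu\ge1$.}
We claim that $\Var(Y)\le1$. Given $u'\in A$ and $w'\notin A$, where $u'\le u<w'$, the variable $H$ is distributed as $1+G$ with $G\sim\Hyp(n-2,u-1,k-1)$. A direct computation gives $\Exp(1+G)=\mu+\eta$, where $\eta=\frac{\mu+\mu'-1}{n-2}$. Hence
\[
\nu\,\Exp(Y^2)=\Exp\big((1+G)(1+G+\Delta)\big)=\mu\mu'+\Var(G)+\eta(\mu+\mu'+\eta)\,.
\]
The inequality $(1-\frac1a)(1-\frac1{n-a})\le(1-\frac2n)^2$, applied with $a=u$ and $a=k$, shows that
\[
\frac{\Var(G)}{\Var(H)}\,\le\,\frac{(n-2)^2(n-1)}{n^2(n-3)}\,\le\,1\,,
\]
and so $\mu\mu'+\Var(G)\le\nu$. Next, the numbers $u(n-k)/n$ and $(n-u)k/n$ have product $\mu\mu'\ge1$ and sum $n-\mu-\mu'$. Thus $\mu+\mu'\le n-2$, and $\eta\le\frac{n-3}{n-2}$. Also $\eta\le\frac{\mu\mu'}{n-2}$, because $\mu,\mu'\ge1$. It follows that
\[
\eta(\mu+\mu'+\eta)\,\le\,\mu\mu'\Big(1+\frac{n-3}{(n-2)^2}\Big)\,\le\,\mu\mu'\Big(1+\frac1{n-1}\Big)\,=\,\nu\,.
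\]
Hence $\Exp(Y^2)\le2$, as claimed. Since $\kappa_n\le8/3$, combining~\eqref{eq:key2} with~\eqref{eq:CS} gives $1\le\frac{11}{18}+\frac{\sqrt5}{6}$, which is false.

\medskip\noindent
\textbf{Case 2: $\mu<1$, and either $\min\{u,k\}=1$ or $\mu\ge1/3$.}
Whenever $H\ge1$ we have $HH'\ge\Delta+1$. So~\eqref{eq:key2} implies that
\[
\kappa_n\,p\,\ge\,\Exp(Y\one_{\Omega^c})\,\ge\,\frac{\Delta+1}{\nu}\big(\Prb(H\ge1)-p\big)\,.
\]
Set $\veps=\frac{(u-1)(k-1)}{n-1}$. Then $\nu=\mu(\Delta+1+\veps)$, and $\Prb(H\ge1)\ge\Exp\big(H-\binom H2\big)=\mu(1-\veps/2)$. Substituting these relations and using $p\le1/6$, we arrive at
\begin{equation}\label{eq:six}
6\,\le\,\frac1\mu+3\veps+\kappa_n+\frac{\kappa_n\veps}{\Delta+1}\,.
\end{equation}

Suppose that $\min\{u,k\}=1$, so that $\veps=0$. If $n\ge6$, then $\kappa_n\le5/2$ and $1/\mu\le1/\log(4/3)<7/2$. If $n=5$, then $\kappa_n=8/3$, and $1/\mu\le5/2$ because $\mu$ is a multiple of $1/5$ larger than $1/5$. Either way~\eqref{eq:six} fails.

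Suppose instead that $u,k\ge2$ and $1/3\le\mu<1$. Then
\[
\frac1\mu+3\mu\le4\qquad\text{and}\qquad\mu-\veps=\frac{u+k-1-\mu}{n-1}\ge\frac2{n-1}\,.
\]
Moreover $n\ge uk$ gives $\Delta+1\ge(u-1)(k-1)$, so the last term in~\eqref{eq:six} is at most $\frac{2}{n-2}$. The right-hand side of~\eqref{eq:six} is thus at most $6-\frac6{n-1}+\frac4{n-2}$, which is less than $6$ for $n\ge5$.

\medskip\noindent
\textbf{Case 3: $u,k\ge2$ and $\mu<1/3$.}
In this case we remove the largest values and apply Lemma~\ref{lem:spectral} to what remains. From $\frac14<\frac{ik}{n}\le\frac{uk}{n}<\frac13$ we get $i>3u/4$, and hence
\begin{equation}\label{eq:sizes}
i\ge2\,,\qquad 3ik\le n-1\,,\qquad m:=n-i\,\ge\,i(3k-1)+1\,\ge\,6k-1\,.
\end{equation}
Rescale the population so that $x_1=1$. Draw $k$ times without replacement from the $m$ numbers $x_{i+1},\ldots,x_n$, whose total is $-i$, and let $T_t$ be the sum of the first $t$ draws.

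Put $N=|A\cap[i]|$. Given $N=t$, the variable $X$ is distributed as $t+T_{k-t}$, which is non-decreasing in $t$. Define
\[
\alpha=\Prb(T_k>0)\qquad\text{and}\qquad b=\Prb(T_{k-1}\le-1)\,.
\]
Then $\alpha\le1-b$ and $p\ge\Prb(N=0)\,\alpha+\Prb(N\ge1)(1-b)$. Since $\Prb(N=0)\le(1-i/n)^k<e^{-ik/n}\le3/4$, the assumption $p\le1/6$ forces
\begin{equation}\label{eq:b}
b>\frac13\qquad\text{and}\qquad\alpha\le\frac{3b-1}{9}\,.
\end{equation}

We first estimate $D=\Exp((T_k)_+)$ in terms of $\delta=-\Exp(T_k)=ik/m$. The conditional mean of $T_k$ given the first $k-1$ draws is $T_{k-1}-\frac{i+T_{k-1}}{m-k+1}$. On the event $\{T_{k-1}\le-1\}$ this is at most $-z$, where $z=\frac{n-k}{m-k+1}$. Hence $\Exp((T_k)_-)\ge zb$. As $(n-1)(m-k+1)\le m(n-k)$, we have $\delta/z\le\frac{ik}{n-1}\le\frac13$ by~\eqref{eq:sizes}. Therefore
\begin{equation}\label{eq:D}
D\,=\,\Exp\big((T_k)_-\big)-\delta\,\ge\,(3b-1)\,\delta\,>\,0\,.
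\end{equation}
In particular $T_k$, whose mean is negative, is non-constant, and Lemma~\ref{lem:gap}(a) applies to the smaller population. Writing $A'$ for the set of the $k$ indices drawn, we obtain~\eqref{eq:level1} for $T_k$ with
\[
\ell=\Prb(T_k>0\mid w\in A',\ w+1\notin A')
\]
for some $w>i$.

We next estimate $\ell$. A uniformly random $k$-sample containing $w$ can be generated from the first $k-1$ draws as follows: add $w$ if it has not been drawn, and make one more draw otherwise. The sum of this sample is at most $T_{k-1}+1$. Hence $\Prb(T_k>0\mid w\in A')\le1-b$. Since $\Prb(w+1\notin A'\mid w\in A')=\frac{m-k}{m-1}$, we get $\ell\le(1-b)\frac{m-1}{m-k}$. Using $3b>1$, we conclude that
\[
\beta:=\frac{1-\ell}{\kappa_m}\,\ge\,\frac{b(m-1)-(k-1)}{\kappa_m(m-k)}\,\ge\,b\cdot\frac{m-3k+2}{m-k}\cdot\frac{m-2}{2(m-1)}\,.
\]
The last two fractions increase with $m$, and at $m=6k-1$ their product equals $\frac{18k^2-3k-3}{60k^2-32k+4}>\frac3{10}$. Thus $\beta>3b/10$. Finally,~\eqref{eq:shifted} and~\eqref{eq:D} give
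\[
\alpha\,\ge\,\frac{\beta D}{D+(1-\beta)\delta}\,\ge\,\frac{\beta\,(3b-1)}{3b-\beta}\,>\,\frac{3b-1}{9}\,,
\]
which contradicts~\eqref{eq:b}.

All three cases are impossible. Hence $p>1/6$ for $n\ge5$, and Theorem~\ref{thm:urn} is proved.

\begin{remark}\label{rem:thresholds}
Neither the threshold $1$ in Theorem~\ref{thm:table} nor the threshold $\log(4/3)$ in Theorem~\ref{thm:urn} can be lowered below $\log(6/5)$. Indeed, as in~\cite{AKKP}, take $H\sim\Hyp(q^3,\lceil aq^2\rceil,q)$ with $0<a<\log(6/5)$ and let $q\to\infty$. Then $\Exp(H)\to a$, the other three expected counts tend to infinity, and $\Prb(H>\Exp(H))\to1-e^{-a}<1/6$. We have not determined the optimal thresholds.

Also, the constant in Theorem~\ref{thm:urn} cannot be raised to $1/4$, even asymptotically as $n\to\infty$. For the population $(1,0,\ldots,0,-1)$ and $k=\lceil n\log(4/3)\rceil$, the probability in question is $\frac{k(n-k)}{n(n-1)}$, which tends to $0.2049\ldots$
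\end{remark}

\section{Some applications}
\label{sec:applications}

Our first application is to exact conditional tests. When no expected count is below one, a one-sided test based on a linear statistic cannot be significant, at any level below $1/6$, unless the statistic deviates from its mean in the direction being tested.

\begin{corollary}
Let $X$ be a non-constant linear statistic of a random contingency table whose expected counts are all at least $1$. Then $\Prb(X>x)\ge1/6$ for every $x\le\Exp(X)$, and $\Prb(X<x)\ge1/6$ for every $x\ge\Exp(X)$.
\end{corollary}

\begin{proof}
Apply the second assertion of Theorem~\ref{thm:table} to $X$ and to $-X$.
\end{proof}

Next we return to the matching problem from the introduction.

\begin{corollary}
Two decks of $n$ cards have the same $r\ge2$ suits, with $R_s$ cards of suit $s$ in the first deck and $K_s$ in the second. Suppose that $R_sK_t\ge n$ for all $s,t\in[r]$. Shuffle the decks independently and uniformly, and let $X$ be the number of positions in which the suits agree. Then
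\[
\Prb\Big(X>\frac1n\sum_{s=1}^rR_sK_s\Big)\,\ge\,\frac16\,.
\]
\end{corollary}

\begin{proof}
Here $X=\sum_sN_{ss}$ and $\Exp(X)=\frac1n\sum_sR_sK_s$. Given a match in suit $1$ and a match in suit $2$, exchanging the two cards of the first deck lowers $X$ by $2$. So $X$ is non-constant, and Theorem~\ref{thm:table} applies.
\end{proof}

In statistical terms, under the same assumption on the margins, Cohen's coefficient of agreement~\cite{Cohen} is strictly positive with null probability at least $1/6$. We end with two statements that need no assumption on multiplicities.

\begin{corollary}
Let $n\ge2$.
\begin{enumerate}
\item[(a)] Let $X$ be the sum of $k$ draws without replacement from any $n$ real numbers that are not all equal. If $\log(4/3)\le k/n\le1-\log(4/3)$, then both $\Prb(X>\Exp(X))$ and $\Prb(X<\Exp(X))$ are at least $1/6$.
\item[(b)] If the $n!$ diagonal sums $\sum_uQ_{u,\pi(u)}$ of a real $n\times n$ matrix $Q$ are not all equal, then at least $n!/(n+8)$ of them are strictly larger than their average.
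\end{enumerate}
\end{corollary}

\begin{proof}
(a) Since $i,j\ge1$, condition~\eqref{eq:hyp} holds for the population and for its negative.

(b) Apply the first assertion of Theorem~\ref{thm:table} with all margins equal to $1$, so that $\lambda=1/n$.
\end{proof}

The constant in (a) is attained by the population $(1,1,0,0)$ with $k=2$. The bound in (b) is asymptotically sharp, since a matrix whose only non-zero entry is positive has exactly $n!/n$ diagonal sums above the average.

\end{document}
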